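# A Fourth-Root Law for Regulated Segment Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Regulated Segment Mixture (RSM) of Yu, Li, Liang and Zhao, an agent assembles a referential policy from $P$ parameter segments of its peers and uses it only if its policy advantage is positive. The existing guarantees concern one update and do not involve $P$. We ask how much faster the population learns because the policy is segmented. We answer this in the first-order model, where the return is linear in the parameters and local learning perturbs it with variance $\sigma^2$ per round. For every population of $N\ge P$ agents, the extra return per round is of order $\sigma P^{1/4}$, up to a factor polylogarithmic in $N$ and the number of rounds. Unregulated averaging gains nothing. Testing each segment separately gains order $\sigma\sqrt P$, which is optimal among all regulation rules that use the same messages.

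## I. Introduction

### A. Problem Statement and Motivation

RSM [1] combines two devices. An agent downloads different segments of a policy from different peers. It then applies one advantage test to the assembled policy. Segmentation was introduced to balance traffic, but the experiments in [1] also show a modest rise in reward as the number of segments grows.

The two devices interact. Finer segmentation lets good parts of different policies meet in one agent. It also weakens the test, because a good segment is accepted or rejected together with $P-1$ unrelated ones. The balance depends on how much the agents differ from one another, and that is itself determined by the earlier tests. A bound for a single update therefore cannot answer the following question.

*At a fixed communication volume, how does the long-run gain from RSM depend on $P$?*

### B. Contribution

- We prove that the gain is $\sigma P^{1/4}$ in the first-order model, up to a polylogarithmic factor (Theorem 1). The bounds hold for finite populations, uniformly in $N\ge P$. The lower bound has no logarithmic loss.
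- We show that the best regulation of the same messages gains order $\sigma\sqrt P$ (Theorem 2). A single test thus loses a factor $P^{1/4-o(1)}$ in populations of polynomial size.
- We analyze the actual particle system, including agents that reject every proposal and keep their policy. No independence between the segments held by an agent is assumed.

### C. Related Works

The advantage test descends from conservative policy iteration [2], and segmented communication from gossip learning [3]. The recent analysis of Mosaic Learning [4] gives a worst-case rate independent of the number of fragments, and faster consensus in a convex setting. It treats averaging without a test.

With one segment and one replica, our model is a discrete-time version of the particle system of Groisman, Jonckheere and Martínez [5], who determined its large-population speed. Berestycki and Zhao [6] showed that a multidimensional selection system without recombination has the one-dimensional speed, and argued that recombination should increase it. Udomchatpitak [7] quantified the benefit rigorously for two loci.

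Many recombining loci have been studied through solvable models and traveling-wave approximations [8], [9]. MacKay [10, Ch. 19] explains a square-root advantage when the variation at each locus is of constant order. Here the variation is an unknown. Our heuristic for it resembles the balance between diffusion and selection in [11]. We know of no published rigorous determination of the exponent for this system.

**Table I. Comparison with related literature.**

| Reference | Selection | Recombining parts | Type of result |
|---|---|---|---|
| [1] | Yes | Any | One-update bound |
| [4] | No | Any | Convergence and consensus |
| [5], [6] | Yes | One | Limiting speed |
| [7] | Yes | Two | Fixation time |
| This work | Yes | Any $P\le N$ | Speed, up to logarithms |

The proof borrows Fisher's reproductive value [12] and the variance argument for time-varying averaging of [13].

### D. Paper Organization

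Section II recalls the test, and Section III defines the model. Section IV states the main theorem. Section V treats separate tests and communication cost. Section VI concludes, and the Appendix proves the main theorem.

## II. Preliminary

Let $\eta(\pi)$ be the entropy-regularized return at temperature $\alpha$, let $d_\pi$ be the discounted visitation measure, and let $A_\pi$ be the soft advantage. The policy advantage of [1] is
$$\mathbb A^+_\pi(\tilde\pi)=\sum_s d_\pi(s)\Big(\mathbb E_{a\sim\tilde\pi}A_\pi(s,a)+\alpha H(\tilde\pi(\cdot|s))\Big).$$
Replacing $d_\pi$ by $d_{\tilde\pi}$ gives exactly $\eta(\tilde\pi)-\eta(\pi)$, and the bracket vanishes at $\tilde\pi=\pi$. For a smooth parameterization, both quantities therefore equal $\langle\nabla\eta(\theta),\tilde\theta-\theta\rangle$ to first order.

When $\mathbb A^+>0$, RSM moves to $\theta+\zeta(\tilde\theta-\theta)$. The mixture metric $\zeta\le1$ is chosen close to a Fisher-information ceiling. For parameter differences of order $h$ and an advantage of order $h$, that ceiling is at least of order $1/h$. We accordingly take $\zeta=1$.

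Throughout, $c$ and $C$ are positive constants that depend only on the number $\kappa$ of replicas. The standard normal distribution function and density are $\Phi$ and $\phi$.

## III. System Model and Problem Formulation

### A. System Model

The $N$ agents start from a common parameter $\theta_0$. In the *first-order model*, for a fixed vector $g$,
$$\eta(\theta)=\eta(\theta_0)+\langle g,\theta-\theta_0\rangle,\qquad \mathbb A^+_{\pi_\theta}(\pi_{\tilde\theta})=\langle g,\tilde\theta-\theta\rangle .$$
These identities are exact when transitions do not depend on actions, rewards are linear in actions, and $\theta$ lists the means of a Gaussian policy with fixed variance. In general they are the small-step approximation from Section II. Our theorems concern this model.

*1) Local Learning Phase.* Each agent adds a common drift $u$ and centered Gaussian noise to its parameter. The noise in each segment changes the return with variance $\sigma^2/P$, independently across segments, agents and rounds. The total variance is $\sigma^2$ for every $P$.

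*2) Communication-Assisted Mixing Phase.* Each agent builds $\kappa$ replicas. Every segment of every replica comes from an independent, uniformly chosen agent. This is a well-mixed version of [1], where the donors are distinct neighbors. The agent tests the replicas in turn and adopts each one that has positive advantage over its current policy.

Let $X_t(i,p)$ be the contribution of segment $p$ to the return of agent $i$, with the drift removed, in units of $\sigma/\sqrt P$. Then $X_0=0$, and round $t$ acts on the $N\times P$ matrix $X_t$ as follows.

1. Each agent draws $\kappa$ replica rows by sampling one entry from each column independently.
2. It keeps the row with the largest total among these and its own. Ties go to its own row, and then to the earlier replica.
3. Independent standard normal noise is added to every entry.

We write $S_t(i)$ for the row totals, $m_t$ for their mean, and $\mathcal F_t$ for the history. Let $w_t^2$ be the sum of the column variances. Given $\mathcal F_t$, a replica total has mean $m_t$ and variance $w_t^2$.

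### B. Problem Formulation

The gain per round over independent learning is
$$\mathcal V=\frac1T\,\mathbb E\Big[\frac1N\sum_i\eta(\theta_T^{(i)})-\eta(\theta_0)\Big]-\langle g,u\rangle=\frac{\sigma}{\sqrt P}\,\frac{\mathbb E m_T}{T}.\tag{1}$$
We seek its order as a function of $P$, uniformly in the population size.

## IV. Learning Gain Theorem for Regulated Segment Mixture

**Theorem 1 (Fourth-Root Law).** For all $P\ge1$, $N\ge\max\{P,2\}$ and $T\ge2\sqrt P$,
$$c\,\sigma P^{1/4}\le\mathcal V\le C\,\sigma P^{1/4}\log^C(NT).$$

The proof is in the Appendix.

**Remark.** The exponent has a simple heuristic explanation. If each column has spread $s$, then $w_t\approx s\sqrt P$, and the mean total gains about $w_t$ per round. An entry that leads its column by $s$ is copied at a relative advantage of $s/w_t\approx P^{-1/2}$. Selection therefore needs $\sqrt P$ rounds to act on a column. In that time the noise builds a spread $s\approx P^{1/4}$. Substituting in (1) gives $\sigma P^{1/4}$.

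The upper bound is the harder half. It must exclude small groups of entries that run far ahead of their columns. It must also detect a selective effect of order $P^{-1/2}$, although the agents' survival probabilities differ by constants.

**Corollary 1.** Under the assumptions of Theorem 1, if $P\to\infty$ and $\log(NT)=P^{o(1)}$, then $\mathcal V=\sigma P^{1/4+o(1)}$. A gain of order $\sigma\sqrt P$ requires $NT\ge\exp(P^{c})$ for large $P$.

## V. Segment Mixture with Separate Tests

### A. Algorithm Design

A *regulation rule* replaces each segment by a convex combination of itself and the $\kappa$ received copies. The weights may depend on the whole history and on the received messages. The *separate-test rule* adopts a received segment whenever replacing that segment alone has positive advantage.

**Theorem 2.** Every regulation rule has $\mathcal V\le\sigma\sqrt{2P\log(1+\kappa)}$. Averaging with fixed weights common to all agents has $\mathcal V=0$. The separate-test rule has
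$$\mathcal V\ge(1-1/N)(1-1/T)\,\sigma\sqrt{P/\pi}.$$

*Proof.* A mixed entry is at most the largest of its $1+\kappa$ inputs. Hence, for $\lambda>0$, the quantity $\mathbb E N^{-1}\sum_i e^{\lambda X_t(i,p)}$ grows by a factor of at most $(1+\kappa)e^{\lambda^2/2}$ per round. Jensen's inequality with $\lambda=\sqrt{2\log(1+\kappa)}$ gives the first claim.

Fixed common weights preserve each expected column mean, which gives the second claim.

With separate tests, a column mean gains at least $\frac12\mathbb E|X_t(I,p)-X_t(J,p)|$ in expectation, where $I,J$ are independent and uniform. For $t\ge1$, the most recent noise alone makes this at least $(1-1/N)/\sqrt\pi$. ∎

### B. Communication Cost Analysis

All these rules download $\kappa$ full parameter vectors per round. Suppose a round contains $U$ local iterations with independent noise. Then $\sigma$ is proportional to $\sqrt U$, and the gain of RSM per iteration scales as $P^{1/4}/\sqrt U$.

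RSM can therefore match the gain of the unsegmented scheme while communicating about $\sqrt P$ times less often. With separate tests the saving is of order $P$. The price is $\kappa P$ advantage evaluations per round instead of $\kappa$.

## VI. Conclusions & Future Work

In the first-order model, segmentation turns the noise of local learning into a gain that grows as the fourth root of the number of segments. The power of the logarithm in Theorem 1 is not sharp, and we have not removed its dependence on $T$. Estimated advantages, curved returns, sparse networks and $\zeta<1$ are not covered by Theorem 1.

## Appendix: Proofs

### A. Proof of the Lower Bound

Let $\varphi_{t,p}(\omega)=N^{-1}\sum_i e^{\mathrm i\omega X_t(i,p)}$ and $C_1=12+2\log(2\kappa+2)$.

**Lemma 1.** If $1\le k\le\min\{t,\sqrt P/(4C_1)\}$ and $\omega=2/\sqrt k$, then $\sum_p|\varphi_{t,p}(\omega)|^2\le P/4$ with probability at least $1-ke^{-N}$.

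*Proof.* Condition on $\mathcal F_{t-k}$ and count time from there. Put $\beta=e^{-\omega^2/2}$, $\mathbf e(x)=(e^{\mathrm i\omega x_p})_p\in\mathbb R^{2P}$ and $\varphi_s=N^{-1}\sum_i\mathbf e(X_s(i))$.

Fix $s\le k$. The row of agent $i$ is a starting row plus its last $n_i$ noise vectors, for some $1\le n_i\le s$. The starting row is one of its replicas from round $s-n_i$, or possibly $X_0(i)$ if $n_i=s$.

Fix one such description for each agent, whether or not it is the true one. Let $Y_i$ be the row described, and set
$$\Delta_i=\mathbf e(Y_i)-\beta^{n_i}\varphi_{s-n_i}.$$
If the starting row is $X_0(i)$, use $\mathbf e(X_0(i))$ in place of $\varphi_0$.

The vector $\Delta_i$ is a sum of at most $n_i+1$ martingale increments, one for the donors and one for each noise vector. At each stage the increments are independent across agents and columns, and each complex coordinate lies in a unit disk. By Hoeffding's lemma, for a unit vector $b$,
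$$\mathbb E\exp\Big\langle b,\sum_i\Delta_i\Big\rangle\le\exp\sum_i n_i .$$
So the inner product exceeds $\frac12C_1\sum_i n_i$ with probability at most $e^{-5N}\prod_i(2\kappa+2)^{-n_i}$.

These products sum to at most one over all descriptions. A $\frac12$-net of the unit sphere has at most $5^{2P}\le e^{4N}$ points. Thus, except with probability $e^{-N}$, every description satisfies $\|\sum_i\Delta_i\|\le C_1\sum_i n_i$.

Apply this to the true description at each $s$. Induction gives $\|\varphi_s\|\le\beta^s\sqrt P+C_1s$, which is at most $\sqrt P/2$ at $s=k$. ∎

Let $\tilde S,\tilde S'$ be two independent replica totals, write $\tilde S-\tilde S'=\sum_pW_p$, and let $I$ be a uniform agent. Conditionally on $\mathcal F_t$,
$$\mathbb E(m_{t+1}-m_t)\ge\tfrac12\mathbb E|\tilde S-S_t(I)|\ge\tfrac14\mathbb E|\tilde S-\tilde S'|\ge\frac c{\sqrt P}\sum_p\mathbb E|W_p|.\tag{2}$$
The first step uses that $\tilde S$ and $S_t(I)$ have the same mean. The last uses the symmetry of the $W_p$, Khintchine's inequality and Cauchy–Schwarz.

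Since $1-|\varphi_{t,p}(\omega)|^2=\mathbb E(1-\cos\omega W_p)$, the event of Lemma 1 implies
$$\sum_p\mathbb E|W_p|\ge cP\sqrt k,\qquad w_t^2\ge cPk.\tag{3}$$
Hence $\mathbb E(m_{t+1}-m_t)\ge c\,(P\min\{t,\sqrt P\})^{1/2}$. If $\sqrt P<4C_1$, the same bound follows from (2) and the most recent noise. Summing over $t$ proves the lower bound. ∎

### B. Setting for the Upper Bound

Put $L=\lceil\log(NT)\rceil$, $A=L^3$ and $D=P^{1/4}L^a$. We will show that every column keeps diameter at most $D$. The exponent $a$ and a second exponent $b$ are chosen at the end.

The symbol $\Lambda$ denotes a factor $CL^C$ that may change between occurrences and **does not depend on $a$ or $b$**. By Theorem 2 we may assume that $P$ is large and exceeds any required fixed power of $L$. An event is *negligible* if its probability is at most $e^{-L^{3/2}}$. We will discard at most $e^{CL}$ such events.

Each entry is a noisy copy of an entry of the same column one round earlier, its *parent*. Let $u_s(i)<s$ be the last round in which agent $i$ adopted a replica. Everyone is counted as adopting their first replica in round 0. The agent's *age* is $s-u_s(i)$, and $I_s^u=\{i:u_s(i)=u\}$ is a *cohort*.

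A *marking* gives the entries of one column marks $h_s(i)\in[0,1]$, with average $f_s$. We use two kinds.

- A *family* is the indicator of descent from an interval of ranks at some founding time. Set $N'=N$.
- A *value marking* with terminal time $t$ is $h_s(i)=\int h(X_s(i,p)+\sqrt{t-s}\,z)\phi(z)\,dz$. Set $N'=P$. Here $h$ is one of the following, for an integer $|j|\le TL+1$: the constant $1$, the function $\min\{1,(x-j)^2/(9D^2)\}$, or $\frac12+(x-j)/(8D)$ clipped to $[\frac14,\frac34]$.

In both cases a mark, averaged over the new noise, equals the parent's mark. A *test function* is a nondecreasing $\psi:\mathbb R\to[0,1]$.

Let $\tau$ be the first time $t+1\le T$ at which a column has diameter above $D$ or one of the following fails. Set $\tau=T+1$ if there is no such time.

- **(E1)** Every new noise entry is at most $L$ in absolute value. Every agent's total noise over its last $l$ rounds is at most $L\sqrt{Pl}$ in absolute value, for all $l$. Every replica total is within $Lw_t$ of $m_t$.
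- **(E2)** $w_{t+1}^2\ge cP\min\{t+1,\sqrt P\}$, and $\sum_p(1-|\varphi_{t+1,p}(\omega)|^2)\ge cP/D^2$ for $1/(4D)\le|\omega|\le1$.
- **(E3)** $m_{t+1}-m_t\ge cw_t$, if $t\ge1$.
- **(E4)** For every marking and test function, the sum $N^{-1}\sum_i h_{t+1}(i)\psi(S_{t+1}(i))$, over a cohort or over all agents, is within $\Lambda(\sqrt{f_t/N}+1/N)$ of its mean given $\mathcal F_t$.

On $\{t<\tau\}$, each failure is negligible.

For (E1), use Gaussian tails and Bernstein's inequality with $D/w_t\le P^{-1/5}$ for $t\ge1$. The first part of (E2) is (3). For the second part, condition on the mixing. The summands are then independent, lie in $[0,1]$, and have means at least $c\omega^2$. Apply Chernoff's bound on a grid of mesh $P^{-2}$.

For (E3), inequality (2) and the Berry–Esseen theorem give a conditional mean of at least $cw_t$. The new totals are independent and subexponential at scale $Cw_t$, so their average concentrates.

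For (E4), apply Bernstein's inequality to independent terms in $[0,1]$ with total mean at most $(1+\kappa)Nf_t$. Test functions are mixtures of half-line indicators, and monotonicity reduces these to $N+1$ thresholds.

**Lemma 2.** Let $1\le t<\tau$. Let $Y$ be a centered replica total divided by $w_t$, possibly with one column omitted. There is a density $q$ whose law is within $C/w_t$ of that of $Y$ in Kolmogorov distance, and $\|q-\phi\|_\infty\le CD/w_t$. Both laws are within $CD/w_t$ of $\Phi$.

*Proof.* Let $q$ be the density of $Y+W/w_t$. Here $W$ is a fixed independent symmetric variable with finite variance and characteristic function supported in $[-1,1]$.

We use the classical estimate [14, Ch. V, Lemma 1]: a standardized independent sum with third-moment ratio $\ell$ has characteristic function within $16\ell|x|^3e^{-x^2/3}$ of $e^{-x^2/2}$ for $|x|\le1/(4\ell)$. This covers unscaled frequencies $|\omega|\le1/(4D)$. Omitting a column changes the variance of $Y$ by at most $D^2/w_t^2$.

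At the remaining frequencies, (E2) bounds the characteristic function by $Ce^{-cP/D^2}$. Fourier inversion gives the density bound.

In particular, $Y$ puts mass at most $C(l+1/w_t)$ on any interval of length $l$. This gives the first claim. The last is the Berry–Esseen theorem. ∎

### C. Inheritance and the Distribution of Totals

The next lemma says that the marks in one column are nearly independent of the row totals.

**Lemma 3.** Let $1\le s<\tau$, and suppose no age has exceeded $A$ up to time $s$. Take a value marking with terminal time at least $s$, or a family founded by time $s-L^8$. Let $\rho\le P^{-1/8}$ satisfy $\rho\ge D/w_u$ for all $u\ge1$ in $[s-L^8,s]$. Then, for every test function,
$$|f_s-f_{s-1}|+\Big|\frac1N\sum_i(h_s(i)-f_s)\psi(S_s(i))\Big|\le\Lambda\Big(\rho f_s+\frac1{\rho N'}\Big).$$

*Proof. Step 1: within a cohort.* Define
$$E_r^u=\sup_\psi\Big|\frac1N\sum_{i\in I_r^u}(h_r(i)-f_u)\psi(S_r(i))\Big|,\qquad E_r=\sum_uE_r^u .$$

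For a value marking, the new mark and the new total share one noise variable. Averaging $\psi$ over the other $P-1$ noises makes it $CP^{-1/2}$-Lipschitz in that variable. The mark has variance at most its mean. These covariances therefore contribute at most $C\sqrt{f_r/P}$ in round $r$. For a family they vanish.

Apart from the covariances, the sum defining $E_{u+1}^u$ has conditional mean
$$\frac1N\sum_j(h_u(j)-f_u)\Psi(X_u(j,p)).$$
Here $\Psi(x)$ is the expectation of a nondecreasing $[0,\kappa]$-valued function of a replica total whose $p$th entry is $x$. By Lemma 2, $\Psi$ oscillates by at most $C\rho$ over the column. For $u=0$ the column is constant. So this mean is $O(\rho f_u)$.

In a later round, taking the conditional mean replaces $\psi$ by its Gaussian smoothing times the probability of keeping one's row. This product is again a test function, so it does not increase the supremum.

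Now add the errors from (E4), and use $\sqrt{f/N'}\le\rho f+1/(\rho N')$. There are at most $A$ cohorts, each of age at most $A$. Hence
$$E_r\le\Lambda\Big(\rho\max_{r-A\le u<r}f_u+\frac1{\rho N'}\Big).\tag{4}$$

*Step 2: between cohorts.* Give agent $i$ the label $f_{u_r(i)}$, and let $V_r$ be the variance of the labels. Their mean is within $E_r$ of $f_r$. So each round resets the labels of the adopters to the mean label, with error at most $E_r$.

Consider exact resets. Let $x_r^2$ be the sum of squared deviations of the labels reset in round $r$, divided by $N$. The variance falls by at least $x_r^2$, and the mean moves by at most $x_r$.

Every label is reset within $A$ rounds. Comparing each label with the mean at its first reset gives, over these rounds,
$$\sqrt{V_r}\le\Big(\sum x_u^2\Big)^{1/2}+\sum x_u\le2\Big(A\sum x_u^2\Big)^{1/2}.$$
Thus $A$ exact resets multiply the variance by at most $1-1/(4A)$.

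Put $Q_r=\sqrt{V_r}+E_r$, $\vartheta=e^{-1/(8A^2)}$ and $s_0=s-L^8+2A$. Resets are linear and $Q_r\le2$, so for $s_0-A\le r\le s$,
$$Q_r\le C\vartheta^{r-s_0}+C\sum_{s_0\le u\le r}\vartheta^{r-u}E_u.\tag{5}$$
If $s<L^8$, start at time 0 instead. All labels then agree, and the first term is absent.

*Step 3: closing the estimate.* We have $|f_r-f_{r-1}|\le Q_r+Q_{r-1}$, and the second term in the lemma is at most $2Q_s$.

Let $Q^*=\max_r\vartheta^{(s-r)/2}Q_r$. The maximum in (4) is at most $f_s+CA^2\vartheta^{-(s-r)/2}Q^*$. Substitution in (5) gives
$$Q^*\le\Lambda\big(\rho f_s+1/(\rho N')\big)+\Lambda\rho\,Q^*+Ce^{-L^2/16}.$$
Since $\Lambda\rho\le\frac12$, the lemma follows. ∎

Set $t_0=\lceil P^{1/8}\rceil$ and $\epsilon_t=D/w_t+P/w_t^2$. For $t_0/2\le t<\tau$ we have $P^{-1/2}\le\epsilon_t\le CP^{-1/8}$, by (E2) and $w_t\le D\sqrt P$.

**Lemma 4.** Before $\tau$, no age exceeds $A$. For $t_0/2\le s<\tau$, we have $|w_s/w_{s-1}-1|\le\Lambda\epsilon_s$.

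*Proof.* Assume inductively that the age bound holds through time $s$. Apply Lemma 3 to the quadratic marking with terminal time $s$. Center it at the integer nearest the column mean, first the mean at time $s-1$ and then the mean at time $s$. The clipping affects no entry. Summing over columns gives
$$|w_s^2-w_{s-1}^2|\le CP+\Lambda(\rho w_s^2+D^2/\rho).\tag{6}$$

With $\rho=P^{-1/5}$, the right side is at most $CP+P^{-1/6}w_s^2$. Together with (E2), this shows that $w_s^2\asymp Ps$ for $s\le L^{12}$. It also shows that after time $L^{11}$, the width $w$ changes by a factor $1+o(1)$ over $L^{10}$ rounds.

Suppose an agent last adopted in round $u=s-A$. In the second half of $[u,s]$, the widths are at least $c\max\{w_u,w_s,\sqrt P\}$. By (E3),
$$m_s-m_u\ge cA\max\{w_u,w_s,\sqrt P\}.$$
By (E1), the agent's total is at most $m_u+Lw_u+L\sqrt{PA}$, while every replica total is at least $m_s-Lw_s$. The agent therefore adopts in round $s$, which completes the induction.

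Finally, use (6) with $\rho=2D/w_s$. ∎

Let $G=\Phi^\kappa$, and let $M_1,M_2,\dots$ be independent with distribution $G$. There is a unique $v>0$ with $\mathbb E\max_{j\ge1}(M_j-jv)=0$, since this expectation decreases continuously from $+\infty$ to $-\infty$. The maximum has distribution function
$$F(y)=\prod_{j\ge1}G(y+jv).$$
Let $F_t$ be the empirical distribution function of $y_t(i)=(S_t(i)-m_t)/w_t$.

**Lemma 5.** For $t_0\le t<\tau$, we have $|y_t(i)|\le6L$ and
$$\Big|\frac{m_t-m_{t-1}}{w_{t-1}}-v\Big|+\|F_t-F\|_\infty\le\Lambda\epsilon_t .$$

*Proof.* Work on $[t-L^9,t]$ in units of $w_t$, and put $\mu_s=m_s/w_t$. By Lemma 4, all widths equal $1+O(\Lambda\epsilon_t)$. By (E1), (E3) and the age bound, all totals at time $s$ lie within $3L$ of $\mu_{s-1}$. This gives the first claim and $c\le\mu_s-\mu_{s-1}\le3L$.

By Lemma 2 and (E4), round $s$ multiplies the distribution function of the totals by $G(\cdot-\mu_s)$ and convolves it with a Gaussian of variance $P/w_t^2$. The uniform error is $O(\Lambda\epsilon_t)$.

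Iterate over $A$ rounds. The initial distribution function can be replaced by $1$ at cost $O(e^{-L^2})$, since the mean advances by at least $cA$. Each convolution changes a product of at most $A$ translates of $G$ by $O(A^2P/w_t^2)$. So the distribution function at time $s$ is
$$\prod_{j=1}^AG(\cdot-\mu_{s-j})+O(\Lambda\epsilon_t).\tag{7}$$

Integrating gives $\mu_s=\mathbb E\max_{j\le A}(\mu_{s-j}+M_j)+O(\Lambda\epsilon_t)$. The sequence $sv$ satisfies the same relation. Interpolating linearly between the two sequences shows that $d_s=\mu_s-sv$ obeys
$$d_s=\sum_{j=1}^A\pi_{s,j}\,d_{s-j}+O(\Lambda\epsilon_t).$$
Here $\pi_{s,j}$ is an averaged probability that index $j$ attains the maximum. Both sequences increase in time, so $\pi_{s,j}$ is nonincreasing in $j$.

Run two backward chains with jump laws $\pi_{s,\cdot}$, starting from $s$ and $s-1$, and always move the later one. When it first reaches or passes the other, it lands on it with probability at least $1/A$, because the weights are nonincreasing. After $L^5$ attempts, spanning at most $L^8+1$ rounds, the chains have met except with probability $e^{-L^2}$.

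Hence $|d_s-d_{s-1}|\le\Lambda\epsilon_t$ for $t-A\le s\le t$. Substituting in (7) finishes the proof. ∎

### D. Reproductive Value

In the limiting wave, an agent at height $y$ has expected remaining lifetime
$$R(y)=\sum_{n\ge0}\prod_{j=0}^{n-1}G(y-jv)=1+G(y)R(y-v).$$
The function $R$ is increasing and at least $1$. It and its first three derivatives are $O(1+y_+)$.

If $Y\sim F$ and $M\sim G$ are independent, then $\max\{Y,M\}-v\sim F$. Taking the expectation of $R$ under both descriptions gives
$$\int R(y-v)F(y)\,dG(y)=1.\tag{8}$$

Put $\gamma_0=\int yR(y-v)F(y)\,dG(y)$. It is positive, being the covariance of a standard normal variable with an increasing function of it.

Give each entry in row $i$ the weight
$$r_t(i)=R\Big(\min\Big\{\frac{S_t(i)-m_{t-1}}{w_{t-1}}-v,\;L^2\Big\}\Big)\in[1,\Lambda].$$
Fix a column, with entries $x_t(i)$ and mean $\bar x_t$.

**Lemma 6.** For $t_0\le t<\tau$, the expected total weight of the children of entry $i$, given $\mathcal F_t$, is
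$$r_t(i)+e_t(y_t(i))+\gamma_0\frac{x_t(i)-\bar x_t}{w_t}+O\big(\Lambda(\epsilon_t^2+1/w_t)\big).$$
The function $e_t$ is $\mathcal F_t$-measurable and satisfies $|e_t|+|e_t'|\le\Lambda\epsilon_t$ on $[-6L,6L]$.

If each child's weight is multiplied by a function of its new noise in this column, with second moment at most $C$, then replacing that function by its mean costs $O(\Lambda/w_t)$.

*Proof.* Let $\hat R(y)$ be the expected next weight of a row with standardized total $y$ before the noise. On $|y|\le L^2/2$, it agrees with $R(y-v)$ to $O(\Lambda P/w_t^2)$, and so does its derivative. Let $\Phi_t$ be the distribution function of a standardized replica total.

Keeping the row contributes $\Phi_t(y)^\kappa\hat R(y)$ at $y=y_t(i)$. By Lemma 2, up to $O(\Lambda/w_t)$, this is a function within $\Lambda\epsilon_t$ of $R(y)-1$ in $C^1$ norm. By Lemmas 4 and 5, $r_t(i)$ is a function of $y$ within $\Lambda\epsilon_t$ of $R(y)$ in the same norm.

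Copies contribute $\mathbb EK(Y+z)$, up to $O(\Lambda/w_t)$ for ties. Here $K=\kappa\hat RF_t\Phi_t^{\kappa-1}$, $z=(x_t(i)-\bar x_t)/w_t$, and $Y$ is the standardized total of the other columns. The function $K$ is nondecreasing and at most $\Lambda$. We may therefore give $Y$ the density $q$ of Lemma 2, at cost $O(\Lambda/w_t)$.

At $z=0$ the resulting integral is $1+O(\Lambda\epsilon_t)$, by (8). For $|z|\le\epsilon_t$, its derivative is
$$\int q(y-z)\,dK(y)=\int y\phi(y)K(y)\,dy+O(\Lambda\epsilon_t)=\gamma_0+O(\Lambda\epsilon_t).$$
Adding the two contributions proves the formula.

The last claim holds because a weight is $\Lambda/w_t$-Lipschitz in each noise variable, and the expected number of children is at most $1+\kappa$. ∎

### E. Proof of the Upper Bound

Let $k=\lceil L^b\sqrt P\rceil$. All time windows below are truncated at $T$.

**Lemma 7.** Let $a$ be large enough in terms of $b$ and $\kappa$, and let $t\ge t_0$. Outside a negligible event, every entry at a time $s\in[t,\min\{t+k,\tau\}]$ is within $D/200$ of its ancestor at time $t$.

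*Proof.* Let $\Delta_s(i)$ be the displacement from the ancestor. For $|\lambda|\le1$, Lemma 6 shows that
$$\sum_ir_s(i)\exp\Big(\lambda\Delta_s(i)-\tfrac12\lambda^2(s-t)-\Lambda\sum_{t\le u<s}\epsilon_u\Big),$$
stopped at $\tau$, is a supermartingale.

By (E2), the sum of the $\epsilon_u$ over the window is at most $CL^{a+b}$. Take $\lambda=\pm P^{-1/4}L^{a/2}$ and apply the maximal inequality. Outside a negligible event,
$$|\Delta_s(i)|\le\Lambda L^{a/2+b}P^{1/4}\le D/200.\qquad∎$$

**Lemma 8.** Let $b$ be large enough in terms of $\kappa$, and let $t\ge t_0+k$. Outside a negligible event, if $t+k\le\tau$ and a column has diameter at most $d=D/2$ at time $t$, then it has diameter at most $d$ at time $t+k$.

*Proof.* Translate the column so that its entries at time $t$ lie in $[0,d]$. Let the *bottom* and *top* families descend from $[0,0.1d]$ and $[0.9d,d]$. By Lemma 7, it suffices to show that one of them dies out.

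We start at time $t+L^8$. All processes are stopped at $\tau$, or when a bound already shown to hold outside a negligible event fails.

*Step 1: growth rates.* Let $h$ be one of these two families, the constant $1$, or the clipped linear function centered at the integer nearest the column mean at time $t$. Put
$$n=\sum_ih_s(i),\qquad Z_s=\sum_ir_s(i)h_s(i),$$
and let $x_h$ be the $h$-weighted mean of the entries. Write $\bar e_s,\bar r_s$ for the population averages of $e_s(y_s(i))$ and $r_s(i)$. Define
$$\Gamma_s=\prod_{t+L^8\le u<s}(1+\bar e_u/\bar r_u),\qquad \hat Z_s=Z_s/\Gamma_s .$$

The function $e_s$ is a difference of two test functions multiplied by $\Lambda\epsilon_s$. So Lemma 3 with $\rho=P^{-1/8}$ gives, whenever $n\ge P^{1/4}$,
$$\sum_ih_s(i)e_s(y_s(i))=n\bar e_s+O(\Lambda\epsilon_s\rho n),\qquad Z_s=n\bar r_s(1+O(\Lambda\rho)).$$
Since $\epsilon_s\le CL^aP^{-1/2}$, Lemma 6 yields
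$$\frac{\mathbb E[\hat Z_{s+1}\mid\mathcal F_s]}{\hat Z_s}=1+\gamma_0\frac{x_h-\bar x_s}{\bar r_sw_s}+O(P^{-3/5}).\tag{9}$$
For a nonempty family of any size, this ratio is $1+O(P^{-2/5})$.

*Step 2: the column mean does not fall.* The selection term in (9) is zero for $h=1$ and nonnegative for the linear $h$. In both cases $Z_{s+1}$ is a sum of $N$ conditionally independent terms in $[\frac14,\Lambda]$. Its relative fluctuation is therefore sub-Gaussian with variance proxy $\Lambda/N$.

Both $kP^{-3/5}$ and $\Lambda\sqrt{k/N}$ are $o(1)$. By Azuma's inequality, between any two times in the window, $\log\hat Z_s$ changes by $o(1)$ for $h=1$ and falls by at most $o(1)$ for the linear $h$.

The first statement gives $1/\Lambda\le\Gamma_s\le\Lambda$. The ratio of the two sums is $h(\bar x_s)+o(1)$, by Lemma 3. Hence $\bar x_s$ never falls by more than $d/100$.

Two cases remain. Either $\bar x_s\le d/2$ throughout the first half of the window, or $\bar x_s\ge0.49d$ throughout the second half.

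Put $\delta=1/(\Lambda\sqrt P)$, and recall that $w_s\le D\sqrt P$. For families with $n\ge P^{1/4}$, the ratio (9) is at least $1+\delta$ for the top family in the first case. It is at most $1-\delta$ for the bottom family in the second.

*Step 3: fluctuations.* For a family, write $Z=\hat Z_s$, $Z'=\hat Z_{s+1}$ and $\bar Z=\mathbb EZ'$. All expectations here are conditional on $\mathcal F_s$. We have $n/\Lambda\le Z\le\Lambda n$. The variable $Z'$ is a sum of independent terms in $[0,\Lambda]$. Its variance is thus at most $\Lambda n$, and its fourth central moment is at most $\Lambda n^2$.

Suppose $1\le n\le N/4$. By Lemma 5, at least $N/4$ agents outside the family have $y_s(i)\le C$. By Lemma 2, each joins the family with probability at least $cn/N$. Each stays outside with probability at least $(3/4)^\kappa$. So $\operatorname{Var}Z'\ge n/\Lambda$.

Hölder's inequality now gives $\mathbb E|Z'-\bar Z|\ge\sqrt n/\Lambda$, and Cauchy–Schwarz gives
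$$J:=\mathbb E\big(\sqrt{1+Z'}-\sqrt{1+\bar Z}\big)^2\ge1/\Lambda.\tag{10}$$

*Step 4: the bottom family in the second case.* We have
$$\mathbb E\sqrt{Z'}\le\sqrt{\bar Z}\,\Big(1-\frac J{2\bar Z}\Big)\le(1-\delta/2)\sqrt Z .$$
The last step uses (9) if $n\ge P^{1/4}$, and (10) otherwise. So the probability that the second case occurs and the bottom family survives is at most $e^{CL-c\delta k}$.

*Step 5: the top family in the first case.* Let $\chi(z)=B+(1+z)\log(1+z)$, with $B$ chosen below. On the range of $Z'$ we have $1\le\chi'\le CL$.

The inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ gives $\mathbb E\chi(Z')\ge\chi(\bar Z)+J$. Combining this with the identity $y/x=1-(x-y)/y+(x-y)^2/(xy)$, we get
$$\mathbb E\frac{\chi(Z)}{\chi(Z')}\le\exp\Big(-\frac{\chi(\bar Z)-\chi(Z)+J-\Lambda Z/B}{\chi(\bar Z)}\Big).$$

Choose $B=4\Lambda/\delta$, so that the last term of the numerator is $\delta Z/4$. There are three ranges of $n$.

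- For $1\le n<P^{1/4}$, (10) applies and the other terms are $O(P^{-1/10})$.
- For $P^{1/4}\le n\le N/4$, (10) applies and $\chi(\bar Z)-\chi(Z)\ge\delta Z$.
- For $n>N/4$, we have $\chi(\bar Z)-\chi(Z)\ge\delta Z\ge1$.

In each range the numerator is at least $(1+\delta Z)/\Lambda$. The denominator is at most $\Lambda(1+\delta Z)/\delta$. So $\mathbf 1\{n\ge1\}/\chi(Z)$ contracts in expectation by $e^{-\delta/\Lambda}$ per round.

While the family lives, this quantity lies in $[e^{-CL},1]$. The probability that the first case occurs and the top family survives is therefore at most $e^{CL-\delta k/\Lambda}$.

Since $\delta k\ge L^b/\Lambda$, the probabilities in Steps 4 and 5 are negligible for large $b$. This choice of $b$ does not depend on $a$. ∎

We can now finish the proof of Theorem 1.

*Proof.* Choose $b$ as in Lemma 8, and then $a$ as in Lemma 7. Discard all the negligible events above.

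By (E1), the diameters are at most $2Lt_0$ up to time $t_0$. By Lemma 7, they are at most $D/2$ at time $t_0+k$. Lemma 8 restores this bound at the end of each later window. Within each window, Lemma 7 keeps the diameters below $D$, up to and including time $\tau$. Hence $\tau>T$ except with probability $e^{-10L}$.

On $\{\tau>T\}$, (E1) shows that the largest row total grows by at most $Lw_t+L\sqrt P\le2LD\sqrt P$ per round. Also $\mathbb Em_T^2\le N(TP)^2$, so the complementary event contributes at most $1$ to $\mathbb Em_T$ by Cauchy–Schwarz. By (1),
$$\mathcal V\le C\sigma LD=C\sigma P^{1/4}L^{a+1}.\qquad∎$$
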